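# Perturbed optimization problems in strictly convex Banach spaces with nonunique solutions at every point

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a function $J$ on a Banach space $X$, a point $x\in X$ and $p>1$, we study the problem of minimizing $\|x-z\|^p+J(z)$ over $z\in X$. Suppose that $X$ has an equivalent strictly convex norm and contains an isomorphic copy of $\ell_1(\omega_1)$. It is proved that the norm of $X$ can be approximated by strictly convex norms with the following property: for each $p>1$ there is a bounded Lipschitz function $J$ for which the problem has uncountably many solutions at *every* $x\in X$. If $X$ has an equivalent strictly convex Kadec norm, then the new norms can also be taken Kadec. Thus, without its weak compactness assumption, the generic well-posedness theorem of Peng, Li and Yao can fail at all points although solutions always exist. No such example is possible when $p=1$, when $J$ is constant, when $X$ is weakly compactly generated (in particular, separable), or when the norm is locally uniformly convex.

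*Keywords:* Perturbed optimization problem; Strictly convex space; Kadec norm; Nonuniqueness; Well-posedness; Renorming

## 1. Introduction

Let $(X,\|\cdot\|)$ be a real Banach space, $Z$ a nonempty closed subset of $X$, and $J:Z\to\mathbb R$ a lower semicontinuous function bounded from below. Given $p\ge1$ and $x\in X$, we write $\min_J(x,Z)$ for the problem

$$\text{minimize}\quad \|x-z\|^p+J(z)\quad\text{over } z\in Z, \tag{1.1}$$

and $P_{Z,J}(x)$ for its set of solutions. The problem is *well-posed* if it has exactly one solution and all minimizing sequences converge to it. A constant $J$ gives the nearest point problem.

Generic solvability of (1.1) in uniformly convex spaces goes back to Baranger [2] for $p=1$ and to Bidaut [3] for $p>1$ and bounded $Z$. The assumptions on the space were later weakened by Cobzaş [5] and Ni [15] for $p=1$, and by Fabian [10] for $p=2$. Peng, Li and Yao treated all exponents in nonreflexive spaces. Put $Z_0=\{z\in Z: z\in P_{Z,J}(z)\}$. By [16, Corollary 3.2], if $p>1$, $X$ is strictly convex and sequentially Kadec, and bounded subsets of $Z$ are relatively weakly compact, then $\min_J(x,Z)$ is well-posed for generic $x\in X\setminus Z_0$.

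Some compactness is needed for the existence part of this theorem, since every nonreflexive space contains a closed hyperplane in which no outside point has a nearest point. Experience with nearest points suggests that uniqueness is different. Stechkin [18] showed that, in *every* strictly convex space and for *every* $Z$, the points with at most one nearest point form a dense set. This set is residual if the space is locally uniformly convex [18], or strictly convex and separable [13,19]; see also [11] and the survey [6]. Stechkin's density argument uses the fact that a nearest point $z$ to $x$ remains a nearest point along the segment $[x,z]$. It was observed in [16, Section 4] that solutions of (1.1) lose this property when $p>1$. One may therefore ask whether any uniqueness survives for $p>1$ when weak compactness is dropped.

The aim of this paper is to show that none need survive, even when solutions exist at all points. Let $X$ have an equivalent strictly convex norm and contain an isomorphic copy of $\ell_1(\omega_1)$, where $\omega_1$ is the first uncountable ordinal. We construct a strictly convex norm arbitrarily close to the given one and, for each $p>1$, a bounded Lipschitz function $J$ such that $P_{X,J}(x)$ is nonseparable for every $x\in X$ (Theorem 3.1). The result applies, for instance, to $\ell_\infty$ and $\ell_1(\omega_1)$. In the latter space the norm can also be made Kadec, so that weak compactness is the only hypothesis of [16, Corollary 3.2] that fails. No additional set-theoretic axioms are used.

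Section 4 shows that the density character $\aleph_1$ is the least possible, and that "strictly convex and Kadec" cannot be replaced by "locally uniformly convex". It also shows that a space $L_1(\mu)$ has a renorming of the above kind exactly when it is not weakly compactly generated.

The construction starts from the classical observation that the norm of $\ell_1(\omega_1)$ has, at each point, a corner in the direction of every unused coordinate (see [17]). Avilés, Martínez-Cervantes and Rueda Zoca [1], sharpening [4], proved that a space containing $\ell_1(\omega_1)$ can be renormed so that, for each separable subspace, some unit vector $v$ satisfies $\|y+tv\|=\|y\|+|t|$ for all $y$ in that subspace and all real $t$. This identity is incompatible with strict convexity. We replace it by a supply of directions in which its failure can be made as small as required, and we construct a nonconvex function whose slopes along the coordinates already in use leave room for that failure.

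## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $s_+=\max\{s,0\}$. The set $\mathbb N^{\mathbb N}$ carries the topology of coordinatewise convergence, and $\sigma|n=(\sigma(1),\dots,\sigma(n))$. The closed ball with center $x$ and radius $r$ is $\mathbf B(x,r)$. All segments are nondegenerate. A Banach space is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. Separable spaces and reflexive spaces are WCG.

**Definition 2.1.** A norm $\|\cdot\|$ is called

(i) *strictly convex* if its unit sphere contains no segment;

(ii) *Kadec at $x$* if every net $(x_\lambda)$ with $x_\lambda\to x$ weakly and $\|x_\lambda\|\to\|x\|$ converges to $x$ in norm, and *Kadec* if this holds for every $x$;

(iii) *locally uniformly convex* if $\|x_j\|\to\|x\|$ and $\|x+x_j\|\to2\|x\|$ imply $x_j\to x$.

Property (ii) implies the sequential Kadec property used in [16]. To verify it we shall use the following elementary fact.

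$(*)$ If $x_\lambda\to x$ weakly, $g_1,g_2$ are real-valued and weakly lower semicontinuous, and $(g_1+g_2)(x_\lambda)\to(g_1+g_2)(x)$, then $g_l(x_\lambda)\to g_l(x)$ for $l=1,2$.

The first lemma is James's distortion argument [12], carried out along $\omega_1$.

**Lemma 2.1.** *Suppose that $(X,\|\cdot\|_0)$ contains an isomorphic copy of $\ell_1(\omega_1)$, and let $\delta>0$. Then there is a linear map $E:\ell_1(\omega_1)\to X$ with $\|y\|_1\le\|Ey\|_0\le(1+\delta)\|y\|_1$ for all $y$.*

**Proof.** Let $(x_\alpha)_{\alpha<\omega_1}$ be equivalent to the unit vector basis of $\ell_1(\omega_1)$. Let $m_\alpha$ be the infimum of the norms of the finite combinations $\sum_{\beta\ge\alpha}a_\beta x_\beta$ with $\sum|a_\beta|=1$. Then $m=\sup_\alpha m_\alpha$ is positive and finite. Put $\lambda=\sqrt{1+\delta}$ and choose $\alpha_0$ with $m_{\alpha_0}>m/\lambda$. Countable subsets of $\omega_1$ are bounded, so we can recursively choose such combinations $u_\xi$, $\xi<\omega_1$, with successive supports in $[\alpha_0,\omega_1)$ and $\|u_\xi\|_0<\lambda m$. Define $Ee_\xi=\lambda u_\xi/m$. □

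The next lemma inserts a strictly convex norm between two given norms.

**Lemma 2.2.** *Let $A,U,S$ be equivalent norms on $X$ such that $A\le U$ and $S$ is strictly convex. Suppose that $\{x:A(x)=U(x)=1\}$ contains no segment. Then there is a strictly convex norm with $A\le\|\cdot\|\le U$. If, in addition, $S$ is Kadec and $U$ is Kadec at every $x$ with $A(x)=U(x)$, then $\|\cdot\|$ can be taken Kadec.*

**Proof.** After scaling $S$, we may assume that $S\le U$. Put

$$U_n=\Big(1-\frac1n\Big)U+\frac1nS,\qquad M_n=\max\{A,U_n\},\qquad \|x\|=\sum_{n=1}^\infty2^{-n}M_n(x).$$

Then $A\le\|\cdot\|\le U$. Suppose that a segment $I$ lies in the unit sphere of $\|\cdot\|$. Each $M_n$ is then affine on $I$. If $A(x)<U(x)$ for some $x\in I$, then $M_n=U_n$ near $x$ for some $n$. Hence $U_n$, and with it $S$, is affine on a subsegment of $I$. By strict convexity of $S$, the endpoints of this subsegment are positive multiples of each other. This is impossible, since they are distinct and have norm one. Thus $A=U=1$ on $I$, contrary to the assumption.

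For the last assertion, let $x_\lambda\to x$ weakly and $\|x_\lambda\|\to\|x\|$. By $(*)$, $M_n(x_\lambda)\to M_n(x)$ for each $n$. If $A(x)<U(x)$, choose $n$ with $M_n(x)=U_n(x)$. Then $\limsup U_n(x_\lambda)\le U_n(x)$, so $U_n(x_\lambda)\to U_n(x)$, and $(*)$ gives $S(x_\lambda)\to S(x)$. If $A(x)=U(x)$, we use

$$(1-1/n)\limsup U(x_\lambda)\le M_n(x)\le U(x)\quad\text{for each } n$$

to obtain $U(x_\lambda)\to U(x)$. In both cases $x_\lambda\to x$ in norm. □

Finally, we record a consequence of the intermediate differentiability theorem of Fabian and Preiss [11], which is needed only in Section 4. Their theorem holds in every space containing a dense continuous linear image of an Asplund space. WCG spaces are of this kind by [7].

**Proposition 2.1.** *Let $W$ be a WCG or Asplund space and let $F:W\to\mathbb R$ be locally Lipschitz. Then, for each $x$ in a residual subset of $W$, there is $\xi\in W^*$ such that*

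$$\xi(h)\le\limsup_{t\to0^+}\frac{F(x+th)-F(x)}t\quad\text{for each } h\in W.$$

## 3. Minimization problems with many solutions

We first work in a concrete copy of $\ell_1(\omega_1)$. Fix $\delta\in(0,\frac12)$. Let $T$ be the set of nonempty finite sequences of positive integers, and put

$$\Gamma_\alpha=\{\alpha\}\times T,\qquad \Gamma=\bigcup_{\alpha<\omega_1}\Gamma_\alpha,\qquad Y=\ell_1(\Gamma).$$

The sets $\Gamma_\alpha$ are called *blocks*, and their elements *nodes*. The *level* of $(\alpha,t)$ is the length of $t$. For $y\in Y$, let $y^\alpha=y\mathbf 1_{\Gamma_\alpha}$.

A *branch* is a pair $b=(\alpha,\sigma)\in\omega_1\times\mathbb N^{\mathbb N}$, which we identify with the set $\{(\alpha,\sigma|n):n\in\mathbb N\}$. Write

$$s_b(y)=\sum_{i\in b}|y(i)|,\qquad v_b=\sum_{n=1}^\infty2^{-n}e_{(\alpha,\sigma|n)}.$$

For a node $i$ of level $n$, put $\nu_i=\sqrt3\,2^{-n}$. Thus $0<\nu_i<1$, and $\sum_{i\in b}\nu_i^2=1$ for each branch $b$. Define a norm on $Y$ by

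$$U(y)=\sum_{i\in\Gamma}(1-\delta\nu_i)|y(i)|+\delta\sum_{\alpha<\omega_1}\|y^\alpha\|_2. \tag{3.1}$$

It is nondecreasing in $|y|$, and

$$(1-\delta)\|y\|_1\le U(y)\le(1+\delta)\|y\|_1,\qquad U(y)=\sum_\alpha U(y^\alpha),\qquad U(v_b)=s_b(v_b)=1. \tag{3.2}$$

For the last identity, note that $\sum_i\nu_iv_b(i)=\|v_b\|_2=1/\sqrt3$.

A *weight* is a function $w:\Gamma\to[0,1]$ which is nonzero on at most one node of each level of each block. It is *full on* $\Gamma_\alpha$ if it takes the value $1$ on every level of $\Gamma_\alpha$. Pointwise limits of weights are weights. We write $\langle w,y\rangle=\sum_iw(i)y(i)$.

**Lemma 3.1.** *Let $w$ be a weight, $y\in Y$ and $\alpha<\omega_1$. Then $\langle w,|y^\alpha|\rangle\le U(y^\alpha)$. If equality holds and $y^\alpha\ne0$, then $w$ is full on $\Gamma_\alpha$. In particular, $s_b(y)\le U(y^\alpha)$ for each branch $b\subset\Gamma_\alpha$.*

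**Proof.** We have

$$U(y^\alpha)-\langle w,|y^\alpha|\rangle=\sum_{i\in\Gamma_\alpha}(1-w(i))(1-\delta\nu_i)|y(i)|+\delta\Big(\|y^\alpha\|_2-\sum_{i\in\Gamma_\alpha}w(i)\nu_i|y(i)|\Big).$$

Moreover, $\sum_{i\in\Gamma_\alpha}w(i)^2\nu_i^2\le1$, with equality only if $w$ is full on $\Gamma_\alpha$. The Cauchy–Schwarz inequality gives the first two assertions. The third is the case $w=\mathbf 1_b$. □

Next we introduce an interaction between branches in different blocks. For each $\gamma<\omega_1$, fix an injection of a countable set

$$\iota_\gamma:\ \{\beta:\beta<\gamma\}\sqcup\bigcup_{\beta<\gamma}\Gamma_\beta\longrightarrow\mathbb N.$$

For branches $b=(\beta,\tau)$ and $b'=(\gamma,\sigma)$ with $\beta<\gamma$, put

$$c(b,b')=2^{-\sigma(\iota_\gamma(i))},\quad\text{where $i$ is the node of $b$ of level }\sigma(\iota_\gamma(\beta)). \tag{3.3}$$

Thus the later branch selects a level in each earlier block and assigns a positive number to each node of that level. For fixed $\beta$ and $\gamma$, the function $c$ is locally constant in $(\tau,\sigma)$.

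Let $K$ be the set of finitely supported functions $k$ from the set of branches to $[0,1]$ which are nonzero on at most one branch in each block and satisfy

$$\min\{k(b),k(b')\}\le1-c(b,b')\quad\text{whenever } b\subset\Gamma_\beta,\ b'\subset\Gamma_\gamma,\ \beta<\gamma. \tag{3.4}$$

Decreasing values of $k$ within $[0,1]$ preserves membership in $K$. Each $k\in K$ determines the weight $\hat k=\sum_bk(b)\mathbf 1_b$. Define

$$Q(y)=\sup_{k\in K}\langle\hat k,|y|\rangle,\qquad A(y)=(1-\delta)U(y)+\delta Q(y). \tag{3.5}$$

**Lemma 3.2.** *The function $A$ is a norm, $(1-\delta)U\le A\le U$, and $A(v_b)=1$ for every branch $b$. The set $\{y:A(y)=U(y)=1\}$ contains no segment. The norm $U$ is Kadec.*

**Proof.** By Lemma 3.1, $Q$ is a seminorm with $Q\le U$. The function equal to $1$ at the branch $b$ and to $0$ at all other branches belongs to $K$, so $Q(v_b)=1$. This proves the first sentence.

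We claim that if $Q(y)=U(y)$, then $y$ is supported in one block. Suppose instead that $y^\beta\ne0$ and $y^\gamma\ne0$ with $\beta<\gamma$. Choose $k_j\in K$ with $\langle\hat k_j,|y|\rangle\to U(y)$. The union of the supports of the $\hat k_j$ is countable, so we may assume that $\hat k_j$ converges pointwise to a weight $w$. By dominated convergence, $\langle w,|y|\rangle=U(y)$. Lemma 3.1 shows that $w$ is full on $\Gamma_\beta$ and on $\Gamma_\gamma$.

For large $j$, let $b_j$ and $b_j'$ be the branches in these two blocks on which $k_j$ is nonzero. On each level, they eventually pass through the node where $w=1$. Hence $b_j\to b$ and $b_j'\to b'$ for some branches $b,b'$, while $k_j(b_j)\to1$ and $k_j(b'_j)\to1$. Since $c(b_j,b_j')=c(b,b')>0$ for large $j$, this contradicts (3.4). The claim follows.

If $A=U=1$ on a segment, the claim, applied to its endpoints and midpoint, shows that the segment lies in a single $\ell_1(\Gamma_\alpha)$. This is impossible, because the $\ell_2$ term in (3.1) makes $U$ strictly convex there.

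Finally, let $y_\lambda\to y$ weakly and $U(y_\lambda)\to U(y)$. By $(*)$, the first sum in (3.1), which is a weighted $\ell_1$ norm, converges to its value at $y$. Together with coordinatewise convergence, this shows that the tails of $y_\lambda$ outside a suitable finite set are eventually as small as we please. Hence $y_\lambda\to y$ in norm. □

We now define the function from which $J$ will be built. For a branch $b=(\alpha,\sigma)$ and $s\ge0$, put

$$\theta_b(s)=\sum_{n=1}^\infty2^{-n-\sigma(n)}\Big(s-\frac1n\Big)_+,\qquad \psi_b(s)=s-\theta_b(s). \tag{3.6}$$

The function $\psi_b$ is concave and increasing, $\psi_b(0)=0$, and $\psi_b(s)<s$ for $s>0$. It is jointly continuous in $(\sigma,s)$. Set

$$N_k(y)=\sum_b\min\big\{k(b)s_b(y),\ \psi_b(s_b(y))\big\},\qquad N(y)=\sup_{k\in K}N_k(y). \tag{3.7}$$

Clearly $0\le N(y)\le\|y\|_1$. The truncation by $\psi_b$ allows us to approach the supremum using only values $k(b)<1$. We need a form of this fact which is uniform along sequences.

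**Lemma 3.3.** *Let $(y_j)$ be a bounded sequence in $Y$. After passing to a subsequence, one can find $k_j\in K$, $y\in Y$, a weight $w$ and $\gamma_0<\omega_1$ such that:*

(i) *$y_j$ and $\hat k_j$ vanish on $\Gamma_\gamma$ for all $\gamma\ge\gamma_0$, and $y_j\to y$, $\hat k_j\to w$ pointwise;*

(ii) *$N(y_j)-N_{k_j}(y_j)\to0$;*

(iii) *for each $\beta<\omega_1$ there is $n_\beta\in\mathbb N$ such that $\sup_j\hat k_j(i)<1$ for each $i\in\Gamma_\beta$ of level at least $n_\beta$.*

**Proof.** Choose $k_j\in K$ satisfying (ii). For each branch $b$, put $s=s_b(y_j)$ and replace $k_j(b)$ by $\min\{k_j(b),\psi_b(s)/s\}$ if $s>0$, and by $0$ if $s=0$. This leaves $N_{k_j}(y_j)$ unchanged and gives

$$k_j(b)<1,\qquad k_j(b)s_b(y_j)\le\psi_b(s_b(y_j))\quad\text{for all } j\text{ and }b. \tag{3.8}$$

Choose $\gamma_0<\omega_1$ such that all $y_j$ and $\hat k_j$ are supported in $\bigcup_{\beta<\gamma_0}\Gamma_\beta$. For $\beta<\gamma_0$, let $b_j^\beta=(\beta,\tau_j^\beta)$ be the branch in $\Gamma_\beta$ on which $k_j$ is nonzero, or any branch in $\Gamma_\beta$ if there is none. Put $s_j^\beta=s_{b_j^\beta}(y_j)$. By a diagonal argument, we may assume that, for all $\beta<\gamma_0$ and $n\in\mathbb N$, the sequence $\tau_j^\beta(n)$ converges in $\mathbb N\cup\{\infty\}$ and $s_j^\beta$ converges to some $s^\beta\in[0,\infty)$.

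Let $\beta_1,\beta_2,\dots$ list the indices with $s^\beta=0$; the list may be finite or empty. Pass to a subsequence for which $\sum_{m\le j}s_j^{\beta_m}\le1/j$, and reset $k_j(b_j^{\beta_m})$ to $0$ for $m\le j$. This lowers $N_{k_j}(y_j)$ by at most $1/j$, so (ii) and (3.8) are preserved. A further subsequence satisfies (i), where $y\in Y$ by Fatou's lemma.

Since $\hat k_j(i)<1$ for every $j$, we have $\sup_j\hat k_j(i)<1$ whenever $w(i)<1$. There are three cases.

- If $\beta\ge\gamma_0$ or $s^\beta=0$, then $w=0$ on $\Gamma_\beta$. Take $n_\beta=1$.
- If $\tau_j^\beta(n)\to\infty$ for some $n$, then each node of level at least $n$ lies on $b_j^\beta$ for only finitely many $j$. So $w$ vanishes at these nodes of $\Gamma_\beta$, and we take $n_\beta=n$.
- Otherwise $b_j^\beta$ converges to a branch $b$ and $s^\beta>0$. By (3.8), $w\le\psi_b(s^\beta)/s^\beta<1$ on $\Gamma_\beta$. Take $n_\beta=1$.

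This proves (iii). □

For $r>0$, an *$r$-gauge* is a continuous nondecreasing function $\chi:(-\infty,r]\to\mathbb R$ such that $\chi(s)\le s$ for all $s$, and $\chi(s)<s$ for $0<s\le r$. The following lemma contains the main estimate.

**Lemma 3.4.** *Let $(y_j)$ be a bounded sequence in $Y$, let $r>0$, and let $\chi$ be an $r$-gauge. Then, for all sufficiently large $\gamma<\omega_1$, there is a branch $b\subset\Gamma_\gamma$ such that*

$$\limsup_{j\to\infty}\big(N(y_j+h)-N(y_j)\big)\ge\chi\big(r-A(h-rv_b)\big)\quad\text{for each } h\in Y. \tag{3.9}$$

**Proof.** It suffices to prove (3.9) for the subsequence given by Lemma 3.3, whose notation we keep. The set $I=\{u\in Y:0\le u\le|y|\}$ is norm compact. By Lemma 3.3(iii), $w$ is not full on any block. Hence, by Lemma 3.1, the continuous function

$$R(u)=(1-\delta)\big(U(u)-\langle w,u\rangle\big)$$

is positive on $I\setminus\{0\}$. With the convention $\inf\emptyset=\infty$, it follows that

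$$\eta(t)=\min\Big\{\inf\{R(u):u\in I,\ \langle w,u\rangle\ge t/2\},\ \min_{t/2\le s\le r}\big(s-\chi(s)\big)\Big\} \tag{3.10}$$

is positive and nondecreasing on $(0,r]$.

Fix $\gamma\ge\gamma_0$. Choose $\sigma\in\mathbb N^{\mathbb N}$ such that

$$\begin{aligned}
\sigma(\iota_\gamma(\beta))&\ge n_\beta&&\text{for }\beta<\gamma,\\
2^{-\sigma(\iota_\gamma(i))}&\le1-\sup\nolimits_j\hat k_j(i)&&\text{for }\beta<\gamma\text{ and } i\in\Gamma_\beta\text{ of level at least }n_\beta,\\
r\,2^{-\sigma(n)}&\le\eta(1/n)&&\text{for } n>1/r.
\end{aligned}\tag{3.11}$$

This is possible because $\iota_\gamma$ is injective, so each coordinate of $\sigma$ is subject to at most two lower bounds. Put $b=(\gamma,\sigma)$. By (3.6) and the third line of (3.11),

$$\theta_b(t)\le\sum_{n>1/t}2^{-n}\eta(1/n)\le\eta(t)\quad\text{for } 0<t\le r. \tag{3.12}$$

Let $k_j'$ be obtained from $k_j$ by setting $k_j'(b)=1$. We claim that $k_j'\in K$. Let $b''$ be a branch in $\Gamma_\beta$ with $\beta<\gamma$, and let $i$ be its node of level $\sigma(\iota_\gamma(\beta))$. The first two lines of (3.11) give

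$$k_j(b'')\le\hat k_j(i)\le1-c(b'',b).$$

Since $k_j$ vanishes on all branches in blocks of index at least $\gamma$, the claim follows.

Now let $h\in Y$, denote the left-hand side of (3.9) by $D$, and put

$$u=\min\{|h|,|y|\}\in I,\qquad \mu=\langle w,u\rangle,\qquad t=\min\{s_b(h),r\}.$$

We first estimate $D$. For each branch $b'$, the function $s\mapsto\min\{k_j(b')s,\psi_{b'}(s)\}$ is concave, nondecreasing, zero at $0$ and at most $k_j(b')s$. It is therefore $k_j(b')$-Lipschitz. Also,

$$s_{b'}(y_j)-s_{b'}(y_j+h)\le\sum_{i\in b'}\min\{|h(i)|,|y_j(i)|\}.$$

As $y_j$ vanishes on $\Gamma_\gamma$, we obtain

$$N(y_j+h)\ge N_{k'_j}(y_j+h)\ge N_{k_j}(y_j)-\big\langle\hat k_j,\min\{|h|,|y_j|\}\big\rangle+\psi_b(t).$$

Lemma 3.3 and dominated convergence yield

$$D\ge t-\mu-\theta_b(t). \tag{3.13}$$

Next we estimate the norm. We have $s_b(h-rv_b)\ge(r-s_b(h))_+=r-t$. Testing $Q$ with $k'_j$ and letting $j\to\infty$ gives

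$$Q(h-rv_b)\ge\langle w,|h|\rangle+r-t\ge\mu+r-t.$$

Since $u\le|h|$ and $u$ vanishes on $\Gamma_\gamma$, (3.2) and Lemma 3.1 give $U(h-rv_b)\ge U(u)+r-t$. Hence, by (3.5),

$$d:=r-A(h-rv_b)\le t-\mu-R(u). \tag{3.14}$$

It remains to compare (3.13) and (3.14). If $t=0$, then $D\ge-\mu\ge d\ge\chi(d)$. If $t>0$ and $\mu\ge t/2$, then $\theta_b(t)\le R(u)$ by (3.10) and (3.12), so again $D\ge d\ge\chi(d)$. Finally, if $\mu<t/2$, then $s=t-\mu$ lies in $[t/2,r]$. So $\theta_b(t)\le s-\chi(s)$, and $D\ge\chi(s)\ge\chi(d)$ because $d\le s$. □

Working with sequences in Lemma 3.4 allows us to pass to any space containing $Y$, whether or not $Y$ is complemented in it.

**Lemma 3.5.** *Suppose that $(X,\|\cdot\|_0)$ contains an isomorphic copy of $\ell_1(\omega_1)$ and has an equivalent strictly convex norm $S$. Then there are a strictly convex norm $\|\cdot\|$ on $X$, which is Kadec if $S$ is, and a Lipschitz function $\tilde N:X\to\mathbb R$ with the following properties.*

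(i) $\dfrac{(1-\delta)^2}{1+\delta}\|x\|_0\le\|x\|\le(1+3\delta)\|x\|_0$ *for each $x\in X$.*

(ii) *For each $x\in X$, each $r>0$ and each $r$-gauge $\chi$, there is an uncountable set $V$ of unit vectors, at mutual distances at least $1$, such that*

$$\tilde N(x+h)-\tilde N(x)\ge\chi\big(r-\|h-rv\|\big)\quad\text{for all } v\in V\text{ and } h\in X. \tag{3.15}$$

**Proof.** Since $|\Gamma|=\aleph_1$, Lemma 2.1 lets us regard $Y$ as a closed subspace of $X$ with $\|y\|_1\le\|y\|_0\le(1+\delta)\|y\|_1$. Put $L=1+\delta$ and $L'=1+2\delta$, and let $d_Y$ be the $\|\cdot\|_0$-distance to $Y$. Define

$$\tilde A(x)=\inf_{y\in Y}\{A(y)+L'\|x-y\|_0\},\qquad \tilde U(x)=\inf_{y\in Y}\{U(y)+L'\|x-y\|_0\}+\delta\,d_Y(x).$$

By (3.2) and Lemma 3.2, these are norms satisfying

$$\frac{(1-\delta)^2}{1+\delta}\|\cdot\|_0\le\tilde A\le\tilde U\le(1+3\delta)\|\cdot\|_0.$$

On $Y$ we have $A\le U\le L'\|\cdot\|_0$, and so $\tilde A=A$ and $\tilde U=U$ there. Outside $Y$ we have $\tilde A<\tilde U$. By Lemma 3.2, the set $\{\tilde A=\tilde U=1\}$ contains no segment.

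Moreover, $\tilde U$ is Kadec at each $x\in Y$. Indeed, let $x_\lambda\to x$ weakly and $\tilde U(x_\lambda)\to\tilde U(x)$. By $(*)$, $d_Y(x_\lambda)\to0$. Choose $y_\lambda\in Y$ with $\|x_\lambda-y_\lambda\|_0\le2d_Y(x_\lambda)$. Then $y_\lambda\to x$ weakly and $U(y_\lambda)\to U(x)$, so $y_\lambda\to x$ and $x_\lambda\to x$ in norm.

Lemma 2.2 now provides a strictly convex norm with $\tilde A\le\|\cdot\|\le\tilde U$, which is Kadec if $S$ is. It satisfies (i). Also $\|v_b\|=1$ for every branch $b$, and $\|v_b-v_{b'}\|\ge2(1-\delta)\ge1$ for branches in different blocks.

We define $\tilde N$ by McShane's formula [14]:

$$\tilde N(x)=\sup_{y\in Y}\{N(y)-L\|x-y\|_0\}. \tag{3.16}$$

Since $N(y)\le\|y\|_0$, the expression in braces is at most $L\|x\|_0-\delta\|y\|_0$. Thus $\tilde N$ is finite and Lipschitz, and maximizing sequences in (3.16) are bounded.

Fix $x$, $r$ and $\chi$, and let $(y_j)$ be a maximizing sequence for $x$. Put $a=L/L'\in(0,1)$. Apply Lemma 3.4 to $(y_j)$ and the $r$-gauge $\chi_1(s)=as+(1-a)\chi(s)$. Let $V$ consist of the resulting vectors $v_b$, one for each sufficiently large $\gamma$. For $v\in V$ and $h'\in Y$, testing (3.16) at $x+h'$ with $y_j+h'$ gives

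$$\tilde N(x+h')-\tilde N(x)\ge\limsup_j\big(N(y_j+h')-N(y_j)\big)\ge\chi_1\big(r-A(h'-rv)\big).$$

Let $h\in X$ and $y\in Y$. Take $h'=y+rv$, and write $s=r-A(y)$ and $d=\|h-rv-y\|_0$. Then

$$\tilde N(x+h)-\tilde N(x)\ge\chi_1(s)-Ld=a(s-L'd)+(1-a)\chi(s)\ge\chi(s-L'd).$$

The supremum of $s-L'd$ over $y\in Y$ equals $r-\tilde A(h-rv)$, which is at least $r-\|h-rv\|$. Since $\chi$ is continuous and nondecreasing, (3.15) follows. □

We can now prove the main result.

**Theorem 3.1.** *Let $(X,\|\cdot\|_0)$ be a Banach space which contains an isomorphic copy of $\ell_1(\omega_1)$ and has an equivalent strictly convex norm. Let $0<\varepsilon<1$. Then there is a strictly convex norm $\|\cdot\|$ on $X$ with*

$$(1-\varepsilon)\|\cdot\|_0\le\|\cdot\|\le(1+\varepsilon)\|\cdot\|_0$$

*such that, for each $p>1$, some $\varepsilon$-Lipschitz function $J:(X,\|\cdot\|)\to(0,\varepsilon]$ has the following properties.*

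(i) *For every $x\in X$ there is $r\in(0,1)$ such that $P_{X,J}(x)$ contains uncountably many points at distance $r$ from $x$ and at mutual distances at least $r$.*

(ii) *The set $Z_0=\{x\in X:x\in P_{X,J}(x)\}$ is closed and nowhere dense.*

*If $X$ has an equivalent norm which is both strictly convex and Kadec, then $\|\cdot\|$ can also be taken Kadec.*

**Proof.** Take $\|\cdot\|$ and $\tilde N$ from Lemma 3.5, with $\delta$ small enough to give the required estimate for the norm. Fix $p>1$ and put

$$\Phi(a)=\frac{\kappa}{1+e^a},\qquad f=\Phi\circ\tilde N.$$

Here $\kappa\in(0,\varepsilon]$ is so small that $f$ is $\varepsilon$-Lipschitz and

$$\kappa\le p\Big(\frac{p-1}2\Big)^{p-1},\qquad \kappa\le(1-2^{-p})(p-1)^p. \tag{3.17}$$

We have $0<f<\kappa$ and $-\kappa\le\Phi'<0$. For all real $a$ and $s$,

$$\Phi(a-s)-\Phi(a)=|\Phi'(a)|\,(e^s-1)\,\frac{1+e^a}{e^s+e^a}\le|\Phi'(a)|\,(e^s-1). \tag{3.18}$$

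Define $J$ as the usual sup-convolution

$$J(z)=\sup_{h\in X}\{f(z+h)-\|h\|^p\}.$$

Then $J$ is $\varepsilon$-Lipschitz, $f\le J\le\kappa$, and

$$\|x-z\|^p+J(z)\ge f(x)\quad\text{for all } x,z\in X. \tag{3.19}$$

Fix $x\in X$ and define $r>0$ by $pr^{p-1}=|\Phi'(\tilde N(x))|$. By (3.17), $r\le(p-1)/2$. The function

$$G(\rho)=\ln\Big(1+\frac{\rho^p-r^p}{pr^{p-1}}\Big)$$

is well defined, continuous and increasing on $[0,\infty)$, and $G(r)=0$. With $m(\rho)=p\rho^{p-1}-\rho^p$, we have

$$G'(\rho)-1=\frac{m(\rho)-m(r)}{\rho^p+m(r)}\quad\text{for }\rho>0.$$

Since $m(0)=0$ and $m$ is strictly increasing on $[0,p-1]$, it follows that

$$G(\rho)>\rho-r\quad\text{for }\rho\in[0,p-1]\setminus\{r\}.$$

Consequently, the function given by $\chi(s)=s$ for $s\le0$ and $\chi(s)=-G(r-s)$ for $0\le s\le r$ is an $r$-gauge, and

$$\chi(r-\rho)\ge-G(\rho)\quad\text{for } 0\le\rho\le p-1. \tag{3.20}$$

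Let $V$ be given by Lemma 3.5(ii) for $x$, $r$ and $\chi$. Let $v\in V$ and $z=x+rv$. We claim that

$$f(x')-f(x)\le\|x'-z\|^p-r^p\quad\text{for each } x'\in X. \tag{3.21}$$

Put $\rho=\|x'-z\|$. If $\rho>p-1$, then $f(x')-f(x)<\kappa\le\rho^p-r^p$ by (3.17). If $\rho\le p-1$, then (3.15) and (3.20) give $\tilde N(x')\ge\tilde N(x)-G(\rho)$. As $\Phi$ is decreasing, (3.18) yields

$$f(x')-f(x)\le pr^{p-1}\big(e^{G(\rho)}-1\big)=\rho^p-r^p.$$

This proves (3.21).

By (3.21), $J(z)\le f(x)-r^p$, while $\|x-z\|=r$. In view of (3.19), $z$ solves $\min_J(x,X)$ and the optimal value is $f(x)$. Thus $x+rV\subset P_{X,J}(x)$. Moreover $r^p<f(x)<1$, and (i) is proved.

Since $f$ is the value function, $Z_0=\{J=f\}$ is closed. By (3.19), $|f(x)-f(x')|\le\|x-x'\|^p$ for $x,x'\in Z_0$. As $p>1$, the function $f$ would be constant on any open ball contained in $Z_0$. But (3.21) gives $f(x+tv)<f(x)$ for $0<t\le r$, so $f$ is not constant near any point. This proves (ii). □

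The norm $\|\cdot\|_1+\|\cdot\|_2$ on $\ell_1(\omega_1)$ is strictly convex, and it is Kadec by the last paragraph of the proof of Lemma 3.2. We therefore obtain the following counterpart to [16, Corollaries 3.1 and 3.2].

**Corollary 3.1.** *There is a strictly convex Kadec Banach space $X$, isomorphic to $\ell_1(\omega_1)$, with the following property. For each $p>1$ there is a bounded Lipschitz function $J$ on $X$ such that, for every $x\in X$, the problem $\min_J(x,X)$ has uncountably many solutions and a minimizing sequence with no convergent subsequence.*

**Example 3.1.** The space $\ell_\infty$ has the equivalent strictly convex norm $\|x\|_\infty+(\sum_n2^{-n}x_n^2)^{1/2}$. It contains $\ell_1(\omega_1)$ isometrically, as the closed span of the vectors $\mathbf 1_B-\mathbf 1_{\mathbb N\setminus B}$, where $B$ runs through an independent family of $\aleph_1$ subsets of $\mathbb N$. Hence Theorem 3.1 applies to $\ell_\infty$. It also applies to $C[0,1]^*$: the Dirac measures span $\ell_1([0,1])$, and a countable separating family of functionals gives a strictly convex norm in the same way.

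**Example 3.2.** Boundedness of $Z$ does not restore dense uniqueness. With the norm and the function $J$ of Theorem 3.1, let $Z=\mathbf B(0,2)$. For every $x\in\mathbf B(0,1)$, the solutions in Theorem 3.1(i) belong to $Z$, so $\min_J(x,Z)$ has uncountably many solutions.

## 4. Generic uniqueness

We now show how far the example can be taken. Throughout this section $p>1$, and $Z$ and $J$ are as in the Introduction. Let $M$ be the set of $x\in X$ for which $\min_J(x,Z)$ has at least two solutions. The first proposition is a standard use of differentiability of the value function.

**Proposition 4.1.** *Let $X$ be strictly convex. If $X$ is WCG or Asplund, then $M$ is meagre. If instead bounded subsets of $Z$ are relatively weakly compact, then $X\setminus M$ is dense.*

**Proof.** We may assume that $J>0$. Let $g=\|\cdot\|^p$, which is a strictly convex function, and let $F(x)=\inf_{z\in Z}\{g(x-z)+J(z)\}$. By Minkowski's inequality $F^{1/p}$ is $1$-Lipschitz (see [16, Lemma 3.1]), so $F$ is locally Lipschitz.

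Suppose that $X$ is WCG or Asplund, and let $x$ and $\xi$ be as in Proposition 2.1. If $x-u_1$ and $x-u_2$ are solutions at $x$, then convexity of $g$ gives

$$\xi(h)\le\limsup_{t\to0^+}\frac{g(u_l+th)-g(u_l)}t\le g(u_l+h)-g(u_l)\quad\text{for } h\in X,\ l=1,2.$$

Take $h=(u_2-u_1)/2$ for $l=1$ and its negative for $l=2$, and add. We get $g(u_1)+g(u_2)\le2g((u_1+u_2)/2)$, whence $u_1=u_2$.

For the second assertion, let $x_0\in X$ and apply the first to the WCG space $\overline{\operatorname{span}}(Z\cup\{x_0\})$. □

The next proposition adapts Stechkin's theorem on locally uniformly convex spaces [18] to problem (1.1).

**Proposition 4.2.** *If $X$ is locally uniformly convex, then $M$ is meagre.*

**Proof.** For positive rationals $\epsilon$ and $\rho$, let $M_{\epsilon,\rho}$ consist of the points $x$ having solutions $x-u$ and $x-u'$ such that $\|u'\|\le\|u\|<\rho$, $\|u-u'\|>2\epsilon$, and, for all $v\in X$,

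$$\|v\|<\rho\ \text{ and }\ \|u+v\|>2\|u\|^p/\rho^{p-1}\quad\Longrightarrow\quad\|u-v\|<\epsilon. \tag{4.1}$$

For $u\ne0$, local uniform convexity gives (4.1) whenever $\rho>\|u\|$ is close enough to $\|u\|$. Hence these countably many sets cover $M$.

Suppose that $M_{\epsilon,\rho}$ is dense in a nonempty open set $O$. Take $x\in O\cap M_{\epsilon,\rho}$ with its vector $u$. Choose $t_j\downarrow0$ and $x_j\in M_{\epsilon,\rho}$ with $x_j=x-t_ju+o(t_j)$. Let $v_j$ be either of the two vectors associated with $x_j$. Comparing the solutions $x-u$ and $x_j-v_j$ at $x$ and at $x_j$, and adding, we obtain

$$\|u\|^p+\|v_j\|^p\le\|v_j+x-x_j\|^p+\|u-x+x_j\|^p.$$

Put $D_j=\|v_j+u\|-\|v_j\|$. By convexity, for large $j$,

$$0<pt_j\|u\|^p-o(t_j)\le\|v_j+t_ju\|^p-\|v_j\|^p\le pt_j\big(\|v_j\|+t_j\rho\big)^{p-1}D_j.$$

Since $D_j\le\|u\|$ and $\|v_j\|<\rho$, it follows that $\liminf\|v_j\|\ge\|u\|$ and $\liminf D_j\ge\|u\|^p/\rho^{p-1}$. Therefore

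$$\liminf_j\|u+v_j\|\ge\|u\|+\|u\|^p/\rho^{p-1}>2\|u\|^p/\rho^{p-1}.$$

By (4.1), for large $j$ both vectors associated with $x_j$ lie within $\epsilon$ of $u$. This is impossible, since their distance exceeds $2\epsilon$. □

Thus the space in Corollary 3.1 can be neither separable nor locally uniformly convex. For $L_1$-spaces we get a complete dichotomy.

**Corollary 4.1.** *Let $X=L_1(\mu)$ for an arbitrary measure $\mu$, and let $p>1$. The following are equivalent.*

(a) *$X$ is not WCG.*

(b) *For some equivalent strictly convex norm and some bounded Lipschitz $J$ on $Z=X$, one has $M=X$.*

(c) *For some equivalent strictly convex norm and some $Z$ and $J$, the set $M$ is not meagre.*

*For $X=\ell_1(\Lambda)$, these conditions hold exactly when $\Lambda$ is uncountable.*

**Proof.** Baire's theorem gives (b)⇒(c), and Proposition 4.1 gives (c)⇒(a).

Assume (a). A maximal family of disjointly supported nonnegative unit vectors represents $X$ as an $\ell_1$-sum of spaces $L_1(\mu_i)$, where the $\mu_i$ are probability measures. Each summand is WCG, so there are uncountably many summands and $X$ contains $\ell_1(\omega_1)$. By the Amir–Lindenstrauss theorem, each WCG space admits an injective linear map of norm at most one into some $c_0(\Delta)$. Combining these maps gives such a map on $X$. By Day's theorem $c_0(\Delta)$ has an equivalent strictly convex norm, and hence so does $X$ (see [8] for both theorems). Theorem 3.1 now gives (b).

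Finally, $\ell_1(\Lambda)$ is separable if $\Lambda$ is countable, and Theorem 3.1 applies to it otherwise. □

## 5. Concluding remarks

Theorem 3.1 requires both $p>1$ and a nonconstant perturbation. If $p=1$, Ekeland's principle [9] gives $z_0\in Z$ with $J(z)+\|z-z_0\|>J(z_0)$ for all $z\in Z\setminus\{z_0\}$. So $\min_J(z_0,Z)$ has a unique solution, in any Banach space.

If $p=1$ and $X$ is strictly convex, more is true. Let $z_0\in P_{Z,J}(x)$ with $z_0\neq x$, let $x'$ be an interior point of $[x,z_0]$, and let $z\in P_{Z,J}(x')$. Then

$$\|x-x'\|+\|x'-z\|+J(z)\le\|x-z_0\|+J(z_0)\le\|x-z\|+J(z),$$

so $z$ lies on the ray from $x'$ through $z_0$. Hence, on a dense set of points, no two solutions are at the same distance from the point. For constant $J$, where the value of $p$ is irrelevant, this is Stechkin's proof of dense uniqueness. Theorem 3.1 shows that the failure of the segment property noted in [16] affects the conclusion itself, and not only this proof.

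Outside the class of $L_1$-spaces, a gap remains between Theorem 3.1 and Proposition 4.1. We leave open whether a strictly convex Banach space must contain $\ell_1(\omega_1)$ if some problem (1.1) in it has at least two solutions at every point.
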